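# Robust Actor-Critic Bandits Need Exponentially Large Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic bandit algorithms learn interpretable treatment policies and support tests of which context variables those policies need. In each round, a critic fits a reward model and an actor maximizes the fitted reward minus a ridge penalty. It has been proposed that a compatible critic, with as many features as the actor has parameters, makes the tests robust to misspecification. In this work, we study how large the critic has to be. We allow any smooth features, which may depend on the current policy and on the context distribution. We show that the number of features must be exponential in the actor dimension $d$, even with two arms and even when the true objective has a single, nondegenerate stationary point. Every smaller critic has an instance on which the actor estimates converge at no polynomial rate. With many arms and penalty $\lambda$, tolerating misspecification of size $\varepsilon$ requires $\exp(\Omega(\sqrt{\varepsilon/\lambda}))$ features. Conversely, $(2/\lambda)^{O(d)}$ features suffice for asymptotic normality. For $\lambda$ of order $d^{-2}$, the two bounds match up to a factor $\log d$ in the exponent.

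## 1 Introduction

In a contextual bandit problem, an agent repeatedly observes side information, chooses an arm, and receives the reward of that arm. In mobile health, the arms are interventions and the side information comes from sensors that are costly to query. The investigator therefore wants a good policy and also a valid test of which variables the policy uses.

Lei et al. (2017) gave an actor-critic algorithm for this purpose. Its actor fully maximizes the estimated objective in every round, and its estimates are asymptotically normal when the critic is correctly specified. Kim, Yang and Kim (2022) proposed to remove the need for correct specification by fitting the $d$ compatible features of Sutton et al. (1999) with importance weights.

A compatible critic has the correct gradient at the current policy. A maximizing actor, however, also responds to the curvature of the critic and to its predictions for distant policies. We will see that this leaves a gap in the argument of Kim et al. The natural remedy is to enlarge the critic, for example by the $O(d^2)$ features that make its curvature exact. We show that no enlargement of subexponential size works. Our contributions are the following:

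- We construct a two-armed problem on which every robust critic needs more than $e^{(d-1)/8}/10$ features when $\lambda$ is small (Theorem 1).
- We construct a problem with $N=e^{\Theta(d)}$ arms on which $\Omega(N)$ features are needed already for $\lambda$ of order $d^{-2}$. The misspecification is at most $\lambda(\log N)^2$ (Theorem 2).
- We show that $(2/\lambda)^{O(d)}$ features suffice for every context distribution, and that $O(N/\lambda)$ suffice on the problem of Theorem 2 (Theorem 3).

Both lower bounds come from two conflicting demands. The critic must reproduce half of the true curvature, or else the actor oscillates. It must also avoid overrating any distant policy, or else the actor leaves the optimum. On our problems, a least-squares fit that meets both demands is almost as large as a lookup table.

### 1.1 Related Works on Misspecified Critics

Oscillation of greedy policy improvement is well known for particular features (Koller and Parr, 2000; Bertsekas, 2011), and Wagner (2011) relates it to the greedy limit of natural actor-critic. Guo and Xu (2026) show that misspecified bandit algorithms such as LinUCB may fail to stabilize, which invalidates inference, and they give sufficient conditions for stability. In these examples the features are part of the counterexample. In ours, the learner chooses the features after seeing the context distribution. Order-preserving approximation is a known sufficient condition for stability (Gordon, 1995; Bertsekas, 2011). The proof of Theorem 1 derives an approximate version of it as a necessary condition.

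Compatibility has been extended to surrogate objectives, with a fit that depends on the candidate policy (Tomczak et al., 2019), and to quasi-Newton updates (Kordabad et al., 2025). These works give sufficient conditions for accurate derivatives. We know of no earlier lower bound on the critic size needed by a maximizing softmax actor.

We borrow the use of nearly orthogonal vectors with one exceptional reward from Du et al. (2020) and Lattimore et al. (2020). Their lower bounds concern sample size, whereas our instances are statistically easy. The conflict between low rank and boundedness is in the spirit of Figiel, Johnson and Schechtman (1988). Escape from an unstable point through noise is a classical idea (Pemantle, 1990). We prove the version we need, since our recursion has no vanishing step size.

## 2 Preliminaries

### 2.1 Problem Formulation

At time $t$ the agent observes contexts $b_t=(b_{t,1},\dots,b_{t,N})$ in $\mathbb R^d$, pulls an arm $a_t$, and receives $r_{t,a_t}$. We call the law of $b_t$ the *design* and write $f(b,i)=\mathbb E[r_{t,i}\mid b_t=b]$. The policy and its score are
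$$\pi_\theta(b,i)=\frac{\exp(b_i^T\theta)}{\sum_j\exp(b_j^T\theta)},\qquad \psi_\theta(b,i)=b_i-\sum_j\pi_\theta(b,j)b_j .$$
Fix $0<\lambda\le1$. For a bounded function $g(b,i)$, let
$$V_g(\theta)=\mathbb E\sum_i g(b,i)\pi_\theta(b,i),\qquad J_g(\theta)=V_g(\theta)-\lambda\|\theta\|^2 .$$
The target is $\theta^*=\operatorname{argmax}J_f$. When $|f|\le1$, it lies in the interior of the ball $\mathbb B=\{\|\theta\|\le R\}$, where $R=\sqrt{2/\lambda}$.

### 2.2 Notations

We write $\|\cdot\|$ for Euclidean and operator norms. We set $\langle g,h\rangle_\theta=V_{gh}(\theta)$, with norm $\|g\|_\theta$, and $\Sigma_\theta=\langle\psi_\theta,\psi_\theta^T\rangle_\theta$. For a unit vector $u$, differentiation gives
$$\nabla V_g(\theta)=\langle g,\psi_\theta\rangle_\theta,\qquad u^T\nabla^2V_g(\theta)u=\mathbb E\,\mathrm{Cov}_{i\sim\pi_\theta}\big(g,(u^T\psi_\theta)^2\big).\tag{1}$$
For contexts of norm at most 1, it follows that $\|\nabla V_g\|\le\|g\|_\infty$ and $\|\nabla^2V_g\|\le2\|g\|_\infty$.

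### 2.3 Actor-Critic Bandit Algorithm with a General Critic

A *critic with $k$ features* is a map $\phi_\theta(b,i)\in\mathbb R^k$ together with a radius $C$. The actor searches a set $\Theta$, which is either $\mathbb R^d$ or $\mathbb B$.

> **Algorithm 1.** Set $\hat\theta_0=0$. For $t=1,2,\dots$, with $\theta=\hat\theta_{t-1}$:
>
> 1. Draw $a_t\sim\pi_\theta(b_t,\cdot)$, and record $r_{t,a_t}$ and $p_t=\pi_\theta(b_t,a_t)$.
> 2. **Critic update:** $\displaystyle\hat\mu_t\in\operatorname*{argmin}_{\|\mu\|\le C}\frac1t\sum_{\tau\le t}\frac{\pi_\theta(b_\tau,a_\tau)}{p_\tau}\{r_{\tau,a_\tau}-\phi_\theta(b_\tau,a_\tau)^T\mu\}^2$.
> 3. **Actor update:** $\displaystyle\hat\theta_t\in\operatorname*{argmax}_{\theta'\in\Theta}\frac1t\sum_{\tau\le t}\sum_i\phi_\theta(b_\tau,i)^T\hat\mu_t\,\pi_{\theta'}(b_\tau,i)-\lambda\|\theta'\|^2$.

Ties may be broken by any rule based on the data so far. The algorithm of Kim et al. is the case $\phi_\theta=\psi_\theta$ and $\Theta=\mathbb R^d$. We make two assumptions throughout.

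**Assumption 1.** The pairs $(b_t,r_t)$ are i.i.d., with $\|b_{t,i}\|\le1$ and $|r_{t,i}|\le1$. The matrix $\Sigma_0$, and hence every $\Sigma_\theta$, is positive definite.

**Assumption 2.** The features are measurable in $b$ and bounded over $\theta\in\Theta$. They are twice continuously differentiable in $\theta$, with derivatives bounded on compact sets uniformly in $(b,i)$. For $\theta\in\mathbb B$, the matrix $S_\theta=\langle\phi_\theta,\phi_\theta^T\rangle_\theta$ satisfies $S_\theta\succ C^{-2}I$.

The last condition says that the features are linearly independent and that $C$ is large. It ensures that the population coefficient $\mu_\theta=S_\theta^{-1}\langle\phi_\theta,f\rangle_\theta$ has norm below $C$. The features may depend on the design and on $\lambda$, and the bounds in Assumption 2 may be arbitrarily large.

Let $P_\theta$ be the $\langle\cdot,\cdot\rangle_\theta$-orthogonal projection onto the span of the features, so that $P_\theta f=\phi_\theta^T\mu_\theta$. The critic is *compatible at $\theta$* if $P_\theta\psi_\theta=\psi_\theta$. By (1), this implies $\nabla J_{P_\theta f}(\theta)=\nabla J_f(\theta)$, where the fitted function is held fixed in the gradient.

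### 2.4 Robustness to Misspecification

We ask the algorithm to work only on well-behaved objectives. We say that $f$ is *$\gamma$-regular at $\theta^*$* if
$$(\theta-\theta^*)^T\nabla J_f(\theta)\le-\gamma\|\theta-\theta^*\|^2\quad\text{for all }\theta\in\mathbb R^d,\tag{2}$$
and *regular* if this holds with $\gamma=\lambda/2$. For regular $f$, the point $\theta^*$ is the only stationary point of $J_f$, and
$$J_f(\theta^*)-J_f(\theta)\ge\tfrac\lambda4\|\theta-\theta^*\|^2,\qquad -\nabla^2J_f(\theta^*)\succeq\tfrac\lambda2I.\tag{3}$$

Regular instances are easy to learn by other means. Consider stochastic gradient ascent with step $2/(\lambda t)$, direction $r_{t,a_t}\psi_\theta(b_t,a_t)-2\lambda\theta$, and projection onto $\mathbb B$. By (2), its mean squared error obeys $e_t\le(1-2/t)e_{t-1}+100/(\lambda t)^2$. Hence $e_t\le100/(\lambda^2t)$ for all $N$ and $d$.

**Definition.** Algorithm 1 *fails* on an instance if there is $\delta>0$, and for each $\alpha>0$ there is $c>0$, such that almost surely, for all large $T$:

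- at least $cT/\log T$ rounds $t\in[T,2T]$ have $\|\hat\theta_t-\theta^*\|>\delta$;
- at least $cT$ rounds $t\in[T,2T]$ have $\|\hat\theta_t-\theta^*\|>t^{-\alpha}$.

For $\varepsilon\le1/2$, a critic is *$\varepsilon$-robust* on a design if the algorithm fails for no regular $f$ with $\|f\|_\infty<\varepsilon$. Here the rewards are $r_{t,i}=f(b_t,i)\pm\frac12$, with independent fair signs.

Under failure, $\mathbb P(\hat\theta_t\to\theta^*)=0$, and the regularized regret $\sum_{t\le T}\{J_f(\theta^*)-J_f(\hat\theta_t)\}$ is $\Omega(T/\log T)$. By Fatou's lemma, $t^\alpha(\hat\theta_t-\theta^*)$ is not tight for any $\alpha>0$, so the normal limit behind the $Z$-test does not exist. Robustness is thus much weaker than asymptotic normality. Every reward function in the definition is within $\varepsilon$ of zero, and so within $\varepsilon$ of the critic model.

## 3 Bounds on the Size of the Critic

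### 3.1 Necessary Conditions for Robustness

For $f$ regular at $\theta^*$, we write
$$m^*=P_{\theta^*}f,\qquad H=-\nabla^2J_f(\theta^*),\qquad K=-\nabla^2J_{m^*}(\theta^*).$$
Thus $H$ is the true curvature, and $K$ is the curvature seen by the actor. We first identify two causes of failure.

**Lemma 1.** *Let $f$ be regular at $\theta^*$, with $\|f\|_\infty<1/2$ and noise $\pm1/2$. Algorithm 1 fails in each of the following cases.*

*(a) The point $\theta^*$ does not maximize $J_{m^*}$ over $\Theta$.*

*(b) The critic is compatible near $\theta^*$, the point $\theta^*$ is the unique maximizer of $J_{m^*}$ over $\Theta$, $K\succ0$, and $2K-H$ is invertible with a negative eigenvalue.*

The proof is in Section A of the Supplementary Material. In case (b), the population update has Jacobian $I-K^{-1}H$, which has an eigenvalue below $-1$.

Lemma 1 explains why our bounds disagree with the asymptotic normality stated for $k=d$ in Theorem 2 of Kim et al. Their expansion evaluates the critic equation at $\hat\theta_t$, although the algorithm solves it at $\hat\theta_{t-1}$. Their consistency proof likewise gives these two iterates the same subsequential limit.

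For a direct check, take contexts $(-1,0,1)$ and mean rewards $(0,\varepsilon,0)$ with $9\lambda<\varepsilon<1/2$, so that $V_f=\varepsilon/(1+2\cosh\theta)$. The mean context under $\pi_\theta$ is odd, increasing, and concave on $[0,\infty)$. The actor's maximizer is therefore always unique, and all four of their assumptions hold. Here $m^*=0$, $K=2\lambda$ and $H=2\lambda+2\varepsilon/9$, so case (b) applies.

We next show that a robust critic has to be compatible.

**Lemma 2.** *Let the critic be $\varepsilon$-robust. Let $\Gamma\ni0$ be a connected set such that, for each $\theta^\circ\in\Gamma$, some $f^\circ$ with $\|f^\circ\|_\infty<\varepsilon$ is $\lambda$-regular at $\theta^\circ$. Then the critic is compatible on a neighborhood of $\Gamma$.*

*Proof.* Fix $\theta^\circ$ and $f^\circ$. Take $\theta$ near $\theta^\circ$ and a uniformly small function $h$ with $\langle h,\psi_\theta\rangle_\theta=0$. Set
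$$f=f^\circ-\psi_\theta^T\Sigma_\theta^{-1}\nabla J_{f^\circ}(\theta)+h .$$
Then $\nabla J_f(\theta)=0$, and $\omega=\|f-f^\circ\|_\infty+\|\theta-\theta^\circ\|$ is small.

We claim that $f$ is regular at $\theta$. On a fixed ball around $\theta^\circ$ we have $\nabla^2J_{f^\circ}\preceq-\frac{3\lambda}4I$. Hence $\nabla^2J_f\preceq-\frac\lambda2I$ there, which gives (2) on the ball. For $\theta'$ outside the ball, with $s=\|\theta'-\theta^\circ\|$,
$$(\theta'-\theta)^T\nabla J_f(\theta')\le-\lambda s^2+O(\omega(1+s))\le-\tfrac\lambda2(s+\omega)^2$$
when $\omega$ is small. This proves the claim.

By Lemma 1(a), $\theta$ maximizes $J_{P_\theta f}$, so $\langle f,P_\theta\psi_\theta\rangle_\theta=2\lambda\theta$. Varying $h$ shows that $P_\theta\psi_\theta$ is orthogonal to every bounded function that is orthogonal to $\psi_\theta$. Therefore $P_\theta\psi_\theta=M_\theta\psi_\theta$ for a $d\times d$ matrix $M_\theta$, which is idempotent and continuous in $\theta$. Since also $\langle f,\psi_\theta\rangle_\theta=2\lambda\theta$, we have $M_\theta\theta=\theta$.

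These facts hold on a connected neighborhood of $\Gamma$. Letting $\theta\to0$ along each ray gives $M_0=I$. The trace of an idempotent matrix is its rank, so continuity gives $M_\theta=I$ throughout. ∎

**Lemma 3.** *Let the critic be $\varepsilon$-robust and compatible near $\theta^*$. Let $f$ and $f_0$ be regular at $\theta^*$, with sup norms below $\varepsilon$ and $P_{\theta^*}f_0=f_0$. Then, for $f$, (a) $\theta^*$ maximizes $J_{m^*}$ over $\Theta$, and (b) $2K\succeq H$.*

*Proof.* Part (a) follows from Lemma 1(a), and it implies $K\succeq0$.

For $0<s\le1$, the function $f_s=(1-s)f+sf_0$ is regular at $\theta^*$. Its fitted objective is $(1-s)J_{m^*}+sJ_{f_0}$, which has $\theta^*$ as its unique maximizer. With $H_0=-\nabla^2J_{f_0}(\theta^*)\succ0$, the curvatures of $f_s$ satisfy
$$K_s\succ0,\qquad 2K_s-H_s=(1-s)(2K-H)+sH_0 .$$
The last matrix is singular for only finitely many $s$. If $2K-H$ had a negative eigenvalue, Lemma 1(b) would apply to $f_s$ for some small $s$, contradicting robustness. ∎

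### 3.2 Lower Bound with Two Arms

Let $X$ be a set of $n$ unit vectors spanning $\mathbb R^{d-1}$, with $X=-X$ and $|x^Ty|\le1/2$ whenever $y\ne\pm x$. Write $z_x=(1,x)$. In each round, draw $x$ uniformly from $X$ and set $b_{t,1}=-b_{t,2}=z_x/2$. This design satisfies Assumption 1.

**Theorem 1. Two Arms.** *On this design, if $d\ge2$ and $\lambda\le(100\,n\log n)^{-2}$, every $\frac12$-robust critic has $k>n/10$ features.*

A maximal set $X$ has $n\ge e^{(d-1)/8}$. Indeed, the caps $\{y:x^Ty\ge1/2\}$ then cover the sphere, and each has measure at most $e^{-(d-1)/8}$ (Ball, 1997, Lemma 2.2). For a concrete case, the 196,560 minimal vectors of the Leech lattice give a problem with 25 actor parameters that needs more than 19,656 critic features. A lookup table has $2n$ features, so the bound is tight for this design up to a constant.

*Proof.* Let $\sigma$ be the logistic function, and index the contexts by $y\in X$. For any $g$, put $\Delta_g(y)=g(y,2)-g(y,1)$. Up to an additive constant,
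$$J_g(\theta)=-\frac1n\sum_y\Delta_g(y)\,\sigma(\theta^Tz_y)-\lambda\|\theta\|^2.\tag{4}$$
For $s\in[0,1]$, let $U_s\ge0$ solve $s\sigma'(U_s)=2n\lambda U_s$. Set $U=U_1$, $p=\sigma(-U)$ and $\theta^*=(-U,0)$. Define
$$c_x(y,i)=1\{y=x\}\,(1\{i=1\}-p),\qquad f_x=-\tfrac12(c_x+c_{-x}).$$
Then $\|f_x\|_\infty<1/2$, and $\Delta_{f_x}$ equals $1/2$ at $\pm x$ and zero elsewhere.

*Step 1: The rewards are regular.* The vectors $z_x$ and $z_{-x}$ are orthogonal, with squared norm 2. Let $u_\pm=\theta^Tz_{\pm x}$, and let $\theta_\perp$ be the component of $\theta$ orthogonal to both. Up to a constant,
$$J_{sf_x}(\theta)=j(u_+)+j(u_-)-\lambda\|\theta_\perp\|^2,\qquad j(u)=-\frac{s\sigma(u)}{2n}-\frac{\lambda u^2}2 .$$
We have $j'(u)=-\lambda(u+U_s)-s\{\sigma'(u)-\sigma'(U_s)\}/(2n)$. For $u\le U_s$, the product $(u+U_s)\{\sigma'(u)-\sigma'(U_s)\}$ is nonnegative. For $u>U_s$, we have $j'(u)\le-\lambda u\le-\lambda(u+U_s)/2$. In both cases,
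$$(u+U_s)j'(u)\le-\tfrac\lambda2(u+U_s)^2 .$$
Hence $sf_x$ is $\lambda$-regular at $(-U_s,0)$. These points fill the segment from $0$ to $\theta^*$, so the critic is compatible near $\theta^*$ by Lemma 2.

Write $P=P_{\theta^*}$, and take inner products at $\theta^*$. The first coordinate of $\psi_{\theta^*}$ is $\sum_yc_y$. The average $f_0$ of the functions $f_x$ is therefore fixed by $P$, and it is regular at $\theta^*$. Thus Lemma 3 applies to every $f_x$.

*Step 2: One reward is poorly fitted.* Suppose that $k\le n/10$. Compatibility gives $k\ge d\ge2$, so $n\ge20$. The functions $c_y$ are orthogonal, with
$$\|c_y\|_{\theta^*}^2=\frac{p(1-p)}n,\qquad\langle g,c_y\rangle=-\frac{p(1-p)}n\Delta_g(y).\tag{5}$$
The $n/2$ distinct functions $f_x$ are orthogonal, and $P$ has rank $k$. Hence some $x$ has
$$w:=\|Pf_x\|_{\theta^*}^2/\|f_x\|_{\theta^*}^2\le2k/n\le1/5 .$$
Fix this $x$, and let $\Delta=\Delta_{Pf_x}$. From (5) we obtain
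$$\Delta(x)+\Delta(-x)=w,\qquad\sum_y\Delta(y)=1,\qquad\sum_y\Delta(y)^2\le1 .$$
The second identity uses compatibility, and the inequality is Bessel's.

*Step 3: The fit is nearly nonnegative.* Let $L=3\log n$ and $\theta^y=L(-3,4y)\in\mathbb B$. Then $z_y^T\theta^y=L$, while $z_{y'}^T\theta^y\le-L$ for $y'\ne y$. By Lemma 3(a) and (4),
$$-\frac1n\sum_{y'}\Delta(y')\sigma(z_{y'}^T\theta^y)-25\lambda L^2\le-\frac pn-\lambda U^2\le0 .$$
Each logistic factor is within $n^{-3}$ of $1\{y'=y\}$, and $\sum|\Delta|\le\sqrt n$. Hence $\Delta(y)\ge-25n\lambda L^2-n^{-5/2}$. The negative parts of $\Delta$ therefore sum to at most
$$25n^2\lambda L^2+n^{-3/2}\le0.0225+20^{-3/2}<0.04 .$$

*Step 4: The fit has too little curvature.* By Steps 2 and 3,
$$\sum_y\Delta(y)(x^Ty)^2\le w+\tfrac14(1.04-w)\le0.41 .$$
Put $v=(0,x)$ and $h=\sigma''(-U)/n=2\lambda U(1-2p)$. By (4),
$$v^THv=2\lambda+h,\qquad v^TKv\le2\lambda+0.41h .$$
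Since $\sigma'(6)/6>4\cdot10^{-4}>2n\lambda$, we have $U>6$ and $h>11.8\lambda$. Thus $v^T(2K-H)v\le2\lambda-0.18h<0$, contradicting Lemma 3(b). ∎

### 3.3 Lower Bound with Many Arms

Theorem 1 uses an exponentially small penalty, because the exceptional contexts are rare. With many arms, the actor can concentrate on an exceptional arm in every round, and a penalty of order $d^{-2}$ is enough.

**Theorem 2. Many Arms.** *There are absolute constants $c_0>0$ and $d_0$ such that, for each $d\ge d_0$, some design with $e^{c_0d}\le N\le2^d$ arms has the following property. For every $\lambda\le(5\log N)^{-2}$, every $\lambda(\log N)^2$-robust critic has $k>10^{-6}N$ features.*

Given $\varepsilon\le1/25$ with $\varepsilon/\lambda$ large, we may take $d=\lfloor\sqrt{\varepsilon/\lambda}\rfloor$. Then $\varepsilon$-robustness requires $\exp(\Omega(\sqrt{\varepsilon/\lambda}))$ features. Equivalently, in the worst case over designs, $k$ features tolerate misspecification of only $O(\lambda\log^2k)$. We have not optimized the constants, and $d_0$ is very large.

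*Proof.* Let $\eta=10^{-5}$, $n=\lfloor e^{\eta^2d/8}\rfloor$, $\ell=\log n$ and $N=2n$. Asymptotic notation refers to $d\to\infty$ and is uniform in $\lambda$ and in the critic.

*Step 1: The design.* Let $\xi$ be uniform on $\{\pm d^{-1/2}\}^d$. Let $X$ consist of $n$ independent copies of $\xi$ and their negatives. By Hoeffding's inequality, with probability at least $1-n^2e^{-\eta^2d/2}=1-o(1)$, these $N$ points are distinct and
$$|x^Ty|\le\eta\quad\text{for all }x,y\in X\text{ with }y\ne\pm x.\tag{6}$$
The tensor $E_m=N^{-1}\sum_{x\in X}x^{\otimes m}-\mathbb E\xi^{\otimes m}$ vanishes for odd $m$. For even $m$, its Euclidean norm has second moment at most $1/n$. By Markov's inequality, with probability at least $1/2$,
$$\sum_{j=0}^4\sum_{m\ge0}\frac{(\ell/4)^m}{m!}\|E_{m+j}\|\le10n^{-1/4}.\tag{7}$$
Fix $X$ satisfying (6) and (7). Index the arms by $x\in X$ and set $b_{t,x}=\rho_tx$, where $\rho_t$ has density $1/\rho$ on $[1/e,1]$. Put $m_2=\mathbb E\rho^2>0.43$. By (7), $\Sigma_0\succ0$ for large $d$.

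*Step 2: A criterion for regularity.* For a function $g(x)$ of the arm alone, define
$$v_g(\theta)=\frac{\sum_{x\in X}g(x)e^{\theta^Tx}}{\sum_{x\in X}e^{\theta^Tx}},\qquad\bar v_g(\theta)=\frac{\mathbb E\,g(\xi)e^{\theta^T\xi}}{\mathbb E\,e^{\theta^T\xi}} .$$
Then $V_g(\theta)=\mathbb Ev_g(\rho\theta)$, and the choice of density gives
$$\theta^T\nabla V_g(\theta)=\mathbb E\big[(\rho\theta)^T\nabla v_g(\rho\theta)\big]=v_g(\theta)-v_g(\theta/e)\le2\|g\|_\infty .$$
Consequently, $g$ is $\lambda$-regular at $0$ if
$$\|g\|_\infty\le\lambda\ell^2/32\qquad\text{and}\qquad\theta^T\nabla V_g(\theta)\le\lambda\|\theta\|^2\ \text{ for }\|\theta\|\le\ell/4.\tag{8}$$

Let $\|\theta\|\le\ell/4$, and let $g$ be a product of at most four linear forms of unit norm. Expand the exponentials and use (7). Both normalized denominators are at least 1, so $|v_g-\bar v_g|\le20n^{-1/4}$.

If $g$ is a product of two such forms, then $u^T\nabla^2v_g\,u$ is a fixed polynomial in these bounded moments, by (1). Both gradients vanish at $0$, because $g$ is even. Therefore
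$$\|\nabla^2v_g-\nabla^2\bar v_g\|=O(n^{-1/4}),\qquad\theta^T\nabla v_g=\theta^T\nabla\bar v_g+O(n^{-1/4})\|\theta\|^2.\tag{9}$$
For the indicator $g=1_{\pm a}$ of a pair of arms, $v_g\le n^{-3/4}$ on the same ball. Then (1) and evenness give $\theta^T\nabla v_g=O(n^{-3/4})\|\theta\|^2$.

*Step 3: Two families of regular rewards.* For $j\ne l$, let $\chi_{jl}(x)=d\,x_jx_l\in\{\pm1\}$. Put $w_j=\theta_j/\sqrt d$, $s_j=\tanh w_j$ and $y_j=w_j(1-s_j^2)$. Then
$$\bar v_{\chi_{jl}}=s_js_l,\qquad\theta^T\nabla\bar v_{\chi_{jl}}=s_jy_l+y_js_l,$$
and each of $|s_j|$, $|y_j|$ and $|s_j-y_j|$ is at most $|w_j|$.

The first family is indexed by sets $S$ of 16 coordinates:
$$f_S=-\frac{\lambda d}{6m_2}\sum_{j<l\text{ in }S}\chi_{jl},\qquad\|f_S\|_\infty\le47\lambda d\le\lambda\ell^2/32 .$$
With all sums taken over $S$,
$$-\sum_{j\ne l}s_jy_l\le\frac14\Big(\sum_j(s_j-y_j)\Big)^2+\sum_js_jy_j\le5\|w\|^2 .$$
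By (9), $\theta^T\nabla V_{f_S}\le(5/6+o(1))\lambda\|\theta\|^2$ for $\|\theta\|\le\ell/4$. Hence (8) holds.

The second family is indexed by arms $a\in X$. It consists of quadratics with their two peaks removed:
$$q_a(x)=(a^Tx)^2-\frac1d=\frac2{d^2}\sum_{j<l}\chi_{jl}(a)\chi_{jl}(x),\qquad h_a=q_a-\Big(1-\frac1d\Big)1_{\pm a}.$$
By (6), $\|h_a\|_\infty\le\eta^2$ for large $d$. Also,
$$|\theta^T\nabla\bar v_{q_a}|\le\frac2{d^2}\Big(\sum_j|w_j|\Big)^2\le\frac{2\|\theta\|^2}{d^2}.$$
Set $\beta=\lambda\ell^2/(32\eta^2)$, which is at most $\lambda d^2/4$. By Step 2, $\theta^T\nabla V_{\beta h_a}\le(1/2+o(1))\lambda\|\theta\|^2$ for $\|\theta\|\le\ell/4$. Hence $\beta h_a$ also satisfies (8).

Now let the critic be $\lambda(\log N)^2$-robust. Lemma 2, with $\Gamma=\{0\}$ and $f^\circ=0$, gives compatibility near $0$. Lemma 3, with $f_0=0$, then applies to both families. Write $P=P_0$, and take inner products at $0$.

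*Step 4: The critic must partly fit quadratics.* Consider $f_S$, and let $u$ be the unit vector with entries $1/4$ on $S$. By (9), $u^THu=(2+15/6+o(1))\lambda$. Lemma 3(b) then gives $u^TKu\ge2.2\lambda$.

On the other hand, $\mathbb E(u^T\xi)^4\le3/d^2$. By (1), (7) and the Cauchy–Schwarz inequality, every function $g(\rho,x)$ satisfies
$$|u^T\nabla^2V_g(0)u|\le\|g\|_0\Big(\frac1N\sum_x(u^Tx)^4\Big)^{1/2}\le\frac{2\|g\|_0}d .$$
Hence $\|Pf_S\|_0\ge0.1\lambda d$ for every $S$. Let $\kappa$ be the average of $\|P\chi_{jl}\|_0^2$ over all pairs $j<l$. The triangle inequality, averaged over $S$, gives $0.1\le47\sqrt\kappa$. Thus $\kappa\ge4\cdot10^{-6}$.

*Step 5: A small critic then restores a removed peak.* Suppose that $k\le10^{-6}N$. For a function $g(\rho,x)$, write $g[a]=\mathbb E_\rho\,g(\rho,a)=N\langle g,1_a\rangle$. The functions $\sqrt N\,1_a$ are orthonormal, so $\sum_a\|P1_a\|_0^2\le k/N$. Therefore
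$$\frac1N\sum_a(Ph_a)[a]=\Big(1-\frac1d\Big)\Big(\kappa-\sum_a\langle P1_{\pm a},1_a\rangle\Big)\ge\Big(1-\frac1d\Big)\Big(\kappa-\frac{2k}N\Big)\ge10^{-6}.$$
Choose $a$ such that $g=Ph_a$ has $g[a]\ge10^{-6}$, and let $\theta=6\ell a\in\mathbb B$. By (6), every arm other than $a$ has probability at most $e^{-6\ell(1-\eta)/e}\le n^{-2}$ under $\pi_\theta$. Since $\|g\|_0\le\eta^2$,
$$|V_g(\theta)-g[a]|\le n^{-2}N(1+\sqrt N)\|g\|_0=o(1),\qquad|V_g(0)|\le\eta^2 .$$
The penalty at $\theta$ is $36\lambda\ell^2=1152\eta^2\beta$. It follows that
$$J_{\beta g}(\theta)-J_{\beta g}(0)\ge\beta\big(10^{-6}-1153\eta^2-o(1)\big)>0 .$$
This contradicts Lemma 3(a) for the reward $\beta h_a$. ∎

### 3.4 Upper Bound and Asymptotic Normality

The lower bounds hold for both choices of $\Theta$. For $\Theta=\mathbb B$, we now show that exponential size is also sufficient. Let $\Omega$ be the covariance, when $a\sim\pi_{\theta^*}(b,\cdot)$, of
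$$\psi_{\theta^*}(b,a)\{r_a-m^*(b,a)\}+\sum_im^*(b,i)\nabla\pi_{\theta^*}(b,i).$$

**Theorem 3. Asymptotic Normality.** *Let $\Theta=\mathbb B$. For every design there is a critic with $k\le(2/\lambda)^{c_1d}$ features, where $c_1$ is an absolute constant, with the following property. For every reward distribution with regular mean, $\hat\theta_t\to\theta^*$ almost surely and*
$$\sqrt t(\hat\theta_t-\theta^*)\Rightarrow\mathcal N(0,H^{-1}\Omega H^{-1}).$$
*For the design of Theorem 2, $k=O(N/\lambda)$ is enough.*

The critic is compatible and approximates the second derivatives of every policy in $\mathbb B$. The proof is in Section B of the Supplementary Material.

At $\lambda=(5d)^{-2}$, Theorems 2 and 3 place the worst-case size of a robust critic between $e^{\Omega(d)}$ and $e^{O(d\log d)}$. On the design of Theorem 2, it lies between $\Omega(N)$ and $O(N\log^2N)$.

## 4 Conclusion

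We asked whether a better choice of features can make a maximizing actor-critic bandit robust to misspecification. It can, but in the worst case only with exponentially many features. The hard instances are easy for gradient ascent, so the cost comes from letting the actor fully maximize a reward fitted at a single policy. Robust tests with small models therefore require a change to the algorithm itself.

Our bounds do not cover damped actors, nonlinear critics, or features that depend on the data beyond the current policy. Two quantitative questions remain open. The first is whether the factor $\log d$ in the exponent can be removed. The second is whether two arms can force a size that is superpolynomial in $1/\lambda$.

## References

- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- D. P. Bertsekas. Approximate policy iteration: a survey and some new methods. *Journal of Control Theory and Applications*, 2011.
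- S. S. Du, S. M. Kakade, R. Wang and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- T. Figiel, W. B. Johnson and G. Schechtman. Factorizations of natural embeddings of $\ell_p^n$ into $L_r$, I. *Studia Mathematica*, 1988.
- G. J. Gordon. Stable function approximation in dynamic programming. *ICML*, 1995.
- Y. Guo and Z. Xu. Statistical inference for misspecified contextual bandits. arXiv:2606.22639, 2026. Earlier version: arXiv:2509.06287.
- G.-S. Kim, H.-J. Yang and J. P. Kim. Robust tests in online decision-making. arXiv:2208.09819, 2022.
- D. Koller and R. Parr. Policy iteration for factored MDPs. *UAI*, 2000.
- A. B. Kordabad, D. Brandner, S. Gros, S. Lucia and S. Soudjani. Quasi-Newton compatible actor-critic for deterministic policies. arXiv:2511.09509, 2025.
- T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
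- H. Lei, Y. Lu, A. Tewari and S. A. Murphy. An actor-critic contextual bandit algorithm for personalized mobile health interventions. arXiv:1706.09090, 2017.
- R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 1990.
- R. S. Sutton, D. McAllester, S. Singh and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NIPS*, 1999.
- M. B. Tomczak, S. Valcarcel Macua, E. Munoz de Cote and P. Vrancx. Compatible features for monotonic policy improvement. arXiv:1910.03880, 2019.
- P. Wagner. A reinterpretation of the policy oscillation phenomenon in approximate policy iteration. *NIPS*, 2011.

# Supplementary Material

Section A analyzes the random iterates and proves Lemma 1. Section B proves Theorem 3. Constants in limits as $t\to\infty$ may depend on the instance and on the critic. We write $x_t=\hat\theta_t-\theta^*$ and $D_t=\hat\theta_t-\hat\theta_{t-1}$.

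## A Proof of Lemma 1

### A.1 Uniform convergence and case (a)

The fitted rewards are uniformly bounded. Comparing the actor's objective at $\hat\theta_t$ and at $0$ shows that all iterates lie in a fixed compact set. Hence $p_t$ is bounded away from zero.

Let $F(y;b,i,r)$ be bounded and uniformly Lipschitz in a parameter $y$ that ranges over a compact set. Given the past, $F(y;b_\tau,a_\tau,r_{\tau,a_\tau})/p_\tau$ has mean $\mathbb E\sum_iF(y;b,i,r_i)$. Apply the Azuma–Hoeffding inequality on a $t^{-1}$-net, and then the Borel–Cantelli lemma. Almost surely, for all large $t$, the average over $\tau\le t$ is within $t^{-1/3}$ of this mean, uniformly in $y$. The same holds for averages of functions of $b_\tau$ alone. We work on this event for the finitely many functions used below.

In particular, suppose that $t$ is large and $\theta=\hat\theta_{t-1}\in\mathbb B$. Then the constraint on the critic is inactive, and $\hat\mu_t=\mu_\theta+O(t^{-1/3})$. Uniformly for $\theta'$ in compact sets, the actor's objective equals
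$$J_{P_\theta f}(\theta')+O(t^{-1/3}).\tag{A.1}$$

In case (a), some $\theta^\sharp\in\Theta$ has $J_{m^*}(\theta^\sharp)>J_{m^*}(\theta^*)$. By continuity, $J_{P_\theta f}(\theta^\sharp)-J_{P_\theta f}(\theta')$ is bounded below by a positive constant when $\theta$ and $\theta'$ are within some $\delta$ of $\theta^*$. By (A.1), eventually no two consecutive iterates are both within $\delta$ of $\theta^*$. This gives both parts of failure.

### A.2 Linearization

For $y=(\mu,\theta',\theta)$, define
$$g_\tau(y)=\begin{pmatrix}\dfrac{\pi_\theta(b_\tau,a_\tau)}{p_\tau}\,\phi_\theta(b_\tau,a_\tau)\{r_{\tau,a_\tau}-\phi_\theta(b_\tau,a_\tau)^T\mu\}\\[2mm]\sum_i\phi_\theta(b_\tau,i)^T\mu\,\nabla\pi_{\theta'}(b_\tau,i)-2\lambda\theta'\end{pmatrix}.$$
Let $G_t=t^{-1}\sum_{\tau\le t}g_\tau$, let $G$ be its limit, and let $y^*=(\mu_{\theta^*},\theta^*,\theta^*)$. Put
$$\zeta_\tau=\frac{\pi_{\theta^*}(b_\tau,a_\tau)}{p_\tau}\psi_{\theta^*}(b_\tau,a_\tau)\{r_{\tau,a_\tau}-m^*(b_\tau,a_\tau)\}+\sum_im^*(b_\tau,i)\nabla\pi_{\theta^*}(b_\tau,i)-2\lambda\theta^*$$
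and $\bar\zeta_t=t^{-1}\sum_{\tau\le t}\zeta_\tau$. Under compatibility at $\theta^*$, both $g_\tau(y^*)$ and $\zeta_\tau$ are bounded martingale differences.

**Lemma 4.** *Let $f$ be regular, let the critic be compatible near $\theta^*$, and let $K\succ0$. Put $A=I-K^{-1}H$. For each $\omega>0$ there is $\delta>0$ such that the following holds almost surely for all large $t$. If $\|x_{t-1}\|,\|x_t\|\le\delta$, then*
$$\|x_t-Ax_{t-1}-K^{-1}\bar\zeta_t\|\le\omega\big(\|x_{t-1}\|+\|G_t(y^*)\|\big).\tag{A.2}$$
*If also $\|x_{t-2}\|\le\delta$, then*
$$\|D_t-AD_{t-1}-K^{-1}\zeta_t/t\|\le\omega\big(\|D_{t-1}\|+1/t\big).\tag{A.3}$$

*Proof.* Write $S=S_{\theta^*}$ and $Z=\langle\psi_{\theta^*},\phi_{\theta^*}^T\rangle_{\theta^*}$. At $y^*$, the Jacobian of $G$ in $(\mu,\theta')$ is
$$\Lambda=\begin{pmatrix}-S&0\\Z&-K\end{pmatrix}.$$
The lower block row of $-\Lambda^{-1}$ is $Q=K^{-1}(ZS^{-1},\ I)$. Compatibility gives $ZS^{-1}\phi_{\theta^*}=\psi_{\theta^*}$, and hence $Qg_\tau(y^*)=K^{-1}\zeta_\tau$.

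Near $y^*$, the equation $G=0$ determines $\theta'$ as a function of $\theta$, with derivative $Q\,\partial_\theta G(y^*)$ at $\theta^*$. Eliminating $\mu$ turns this equation into $\Phi(\theta',\theta)=0$, where $\Phi(\theta',\theta)=\nabla J_{P_\theta f}(\theta')$. Compatibility gives $\Phi(\theta,\theta)=\nabla J_f(\theta)$. At $(\theta^*,\theta^*)$, therefore, $\partial_{\theta'}\Phi=-K$ and $\partial_\theta\Phi=K-H$. It follows that $Q\,\partial_\theta G(y^*)=A$.

By Section A.1, the Jacobian of $G_t$ converges to that of $G$ uniformly near $y^*$. Take $y$ and $\tilde y$ near $y^*$, integrate the Jacobian along the segment between them, and solve for $\theta'-\tilde\theta'$. This gives
$$\theta'-\tilde\theta'=(A+E)(\theta-\tilde\theta)-(Q+E')\{G_t(y)-G_t(\tilde y)\},$$
where $\|E\|$ and $\|E'\|$ are arbitrarily small if the neighborhood is small and $t$ is large.

Under the hypothesis of (A.2), the point $y_t=(\hat\mu_t,\hat\theta_t,\hat\theta_{t-1})$ is near $y^*$. Both updates are interior, so $G_t(y_t)=0$. Taking $y=y_t$ and $\tilde y=y^*$ proves (A.2).

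For (A.3), take $\tilde y=y_{t-1}$. Since $G_{t-1}(y_{t-1})=0$, we have $G_t(y_{t-1})=g_t(y_{t-1})/t$. Finally, $g_t(y_{t-1})$ is uniformly close to $g_t(y^*)$. ∎

### A.3 Case (b)

*Stable and unstable directions.* We use the inner product $x^TKx'$, with norm $|\cdot|$. Lemma 4 holds in this norm as well. The matrix $A$ is self-adjoint, and its eigenvalues are below 1 because $H\succ0$. Since $A+I=K^{-1}(2K-H)$, no eigenvalue equals $-1$ and at least one is below $-1$. We thus have an orthogonal, $A$-invariant decomposition $D=D^u+D^s$ with
$$|AD^u|\ge\kappa_u|D^u|,\qquad|AD^s|\le\kappa_s|D^s|,\qquad0\le\kappa_s<1<\kappa_u .$$

Let $e_t$ be the unit vector along $AD^u_{t-1}$, or a fixed unstable unit vector if $D^u_{t-1}=0$. Set $\nu_t=e_t^T\zeta_t$, and let $B$ bound $|K^{-1}\zeta_t|$. Given the past, $\nu_t$ has mean zero and $|\nu_t|\le B$. The independent reward sign and $\Sigma_{\theta^*}\succ0$ give it variance at least some constant $v>0$. Its positive part therefore has mean at least $v/(2B)$, which implies
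$$\mathbb P(\nu_t\ge c\mid\text{past})\ge q,\qquad c=\frac v{4B},\quad q=\frac v{4B^2}.$$
We call round $t$ *favorable* if $\nu_t\ge c$.

Let $w=c/(4B)\le1$. Choose $\omega\le c/8$ so small that
$$\kappa_+:=\kappa_u-2\omega>1,\qquad\kappa_-:=\kappa_s+2\omega/w<1,$$
and take $\delta\le1$ from Lemma 4. When $\hat\theta_{t-2},\hat\theta_{t-1},\hat\theta_t$ are within $\delta$ of $\theta^*$, inequality (A.3) gives
$$|D_t^u|\ge\kappa_u|D^u_{t-1}|+\nu_t/t-\omega(|D_{t-1}|+1/t),$$
$$|D_t^s|\le\kappa_s|D^s_{t-1}|+B/t+\omega(|D_{t-1}|+1/t).$$
For $t\in[T,2T]$, the quantity $W_t=T(|D_t^u|-w|D_t^s|)$ then satisfies
$$W_t\ge\kappa W_{t-1}+\frac Tt\Big(\nu_t-\frac c2\Big)\quad\text{for every }\kappa\in[\kappa_-,\kappa_+].\tag{A.4}$$
The last term is always at least $-2B$, and it is at least $c/4$ in a favorable round. Also, $|W_t|\le B'T$ for a constant $B'$ as long as the iterates stay within $\delta$ of $\theta^*$.

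*Frequent exits.* Choose $L$ of order $\log T$ with $\kappa_-^LB'T\le1$ and $\kappa_+^L>B'T$. Choose a constant integer $m$ with
$$\frac{mc}4\ge2+\frac{2B}{1-\kappa_-}+\frac{2B}{\kappa_+-1}.$$
Divide $[T,2T]$ into blocks of $2+L+m+L$ rounds, discarding any remainder. Call a block *good* if its $m$ middle rounds are all favorable.

Suppose that all iterates in a good block are within $\delta$ of $\theta^*$. After its first two rounds, we apply (A.4) in three stages.

1. Using $\kappa=\kappa_-$ for $L$ rounds gives $W\ge-1-2B/(1-\kappa_-)$.
2. Using $\kappa=1$ for the $m$ favorable rounds gives $W\ge1+2B/(\kappa_+-1)$.
3. Using $\kappa=\kappa_+$, the quantity $W-2B/(\kappa_+-1)$ grows by a factor of at least $\kappa_+$ in each remaining round.

At the end of the block $W>B'T$, a contradiction. Hence every good block contains a round with $\|x_t\|>\delta$.

Given the preceding rounds, each block is good with probability at least $q^m$. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, almost surely there are $\Omega(T/\log T)$ good blocks for all large $T$. This proves the first part of failure.

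*No polynomial rate.* The maximizer of $J_{m^*}$ is unique. By (A.1), there is $\delta'\in(0,\delta]$ such that $\|x_{t-1}\|\le\delta'$ implies $\|x_t\|\le\delta$ for large $t$. In that case, (A.2) gives
$$\|x_t\|\le B''(\|x_{t-1}\|+t^{-1/3})$$
for a constant $B''$. The iterates are bounded, so after increasing $B''$ this also holds when $\|x_{t-1}\|>\delta'$. Thus $\|x_t\|+T^{-1/3}$ grows by a factor of at most $B''+1$ per round on $[T,2T]$.

It suffices to consider $\alpha<1/3$. Each exit is then immediately preceded by $\lfloor c_\alpha\log T\rfloor$ rounds with $\|x_t\|>T^{-\alpha}\ge t^{-\alpha}$, for a constant $c_\alpha>0$. Take $c_\alpha$ small enough that such a stretch is shorter than a block. Selecting one exit from every second good block gives $\Omega(T/\log T)$ disjoint stretches inside $[T,2T]$. This proves the second part of failure. ∎

## B Proof of Theorem 3

### B.1 Construction of the critic

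For real $\theta$ and complex $z$ with $\|z\|\le1/2$, we have $|e^{z^Tb_j}-1|\le e^{1/2}-1$. Hence
$$|\pi_{\theta+z}(b,i)|=\pi_\theta(b,i)\left|\frac{e^{z^Tb_i}}{\sum_j\pi_\theta(b,j)e^{z^Tb_j}}\right|\le5\pi_\theta(b,i).$$
By Cauchy's estimates, the Taylor polynomial of degree $m$ in $z$ has error at most $5\cdot2^{-m}\pi_\theta$ for $\|z\|\le1/4$. Its second derivative in any unit direction has error at most $640\cdot2^{-m}\pi_\theta$ for $\|z\|\le1/8$. On $\mathbb B$, we also have $e^{-2R}/N\le\pi_\theta\le e^{2R}/N$.

Let $\mathcal G$ be the span of the Taylor coefficients of degree at most $m$ at the points of a $1/8$-net of $\mathbb B$. We view these coefficients as functions of $(b,i)$, and identify functions that agree almost surely. For a suitable $m=O(R)$, every $\theta'\in\mathbb B$ and every unit vector $u$ admit $g\in\mathcal G$ with
$$\|\partial_u^2\pi_{\theta'}-g\|_\infty\le\frac{\lambda e^{-2R}}{56N}.\tag{B.1}$$
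The dimension $n$ of $\mathcal G$ is at most $(1+16R)^d(m+1)^d=(2/\lambda)^{O(d)}$.

For the design of Theorem 2, we instead divide $[1/e,1]$ into $O(R)$ intervals of length at most $1/(8R)$. On an interval with endpoint $\rho_j$, we expand the softmax on $X$ around $\rho_j\theta'$. Then (B.1) holds for the space of functions that are polynomials in $\rho$ of degree at most $m$ on each interval and each arm. This space has dimension $O(NR^2)=O(N/\lambda)$.

It remains to add the compatible features while keeping linear independence. If the space of all bounded functions has dimension below $n+2d$, we use a basis of it as features, and $P_\theta$ is the identity.

Otherwise, choose a space $\mathcal E\supset\mathcal G$ of bounded functions with dimension $n+2d$. Let $\Pi$ be the $\langle\cdot,\cdot\rangle_0$-orthogonal projection onto $\mathcal E$. The $d$ coordinates of $\nabla\pi_\theta$ are linearly independent by Assumption 1. Suppose that $g_1,\dots,g_n\in\mathcal E$ and these coordinates are jointly dependent for some $\theta$. Then, for some $j$,
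$$g_j=\sum_{l\ne j}c_lg_l+\Pi(u^T\nabla\pi_\theta),\qquad c_l\in\mathbb R,\quad u\in\mathbb R^d .$$
Such tuples lie in finitely many smooth images of a space of dimension
$$(n-1)\dim\mathcal E+(n-1)+2d<n\dim\mathcal E,$$
so they form a null set in $\mathcal E^n$.

Choose a tuple outside this null set and close to a basis of $\mathcal G$. The approximants in (B.1) form a bounded subset of $\mathcal G$, so we can ensure that the error at most doubles. Define
$$\phi_\theta=(g_1,\dots,g_n,\nabla\pi_\theta^T)^T/\pi_\theta .$$
This critic is compatible. Its Gram matrix is continuous and nonsingular on $\mathbb B$, so Assumption 2 holds for large $C$.

In both cases $k\le n+2d$. Moreover, for $\theta,\theta'\in\mathbb B$, the function $\partial_u^2\pi_{\theta'}/\pi_\theta$ is within $\lambda/28$ of the span of $\phi_\theta$ in sup norm. Let $E_\theta=J_{P_\theta f}-J_f$. Then
$$\partial_u^2E_\theta(\theta')=\langle P_\theta f-f,\ \partial_u^2\pi_{\theta'}/\pi_\theta\rangle_\theta .$$
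The residual $P_\theta f-f$ is orthogonal to the features and has norm at most 1. Together with compatibility, this gives
$$\nabla E_\theta(\theta)=0,\qquad\|\nabla^2E_\theta(\theta')\|\le\lambda/28\quad\text{for }\theta,\theta'\in\mathbb B.\tag{B.2}$$

### B.2 Consistency and asymptotic normality

Put $\theta=\hat\theta_{t-1}$. By (3), (A.1) and the optimality of $\hat\theta_t$,
$$\frac\lambda4\|x_t\|^2\le J_f(\theta^*)-J_f(\hat\theta_t)\le E_\theta(\hat\theta_t)-E_\theta(\theta^*)+o(1).$$
Expanding $E_\theta$ around $\theta$ and using (B.2), the right side is at most
$$\frac\lambda{56}\big(\|D_t\|^2+\|x_{t-1}\|^2\big)+o(1)\le\frac\lambda{56}\big(2\|x_t\|^2+3\|x_{t-1}\|^2\big)+o(1).$$
Hence $\|x_t\|^2\le\|x_{t-1}\|^2/4+o(1)$, and $x_t\to0$ almost surely.

By (3) and (B.2), $K\succeq13\lambda I/28$ and $\|A\|\le1/13$, so Lemma 4 applies. Inequality (A.3) gives $\|D_t\|\le\|D_{t-1}\|/2+O(1/t)$ for large $t$. Therefore $D_t=O(1/t)$ almost surely.

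Substitute $x_{t-1}=x_t-D_t$ in (A.2). Since $I-A=K^{-1}H$ and $G_t(y^*)=O_P(t^{-1/2})$, we obtain
$$\sqrt t\,x_t=H^{-1}\sqrt t\,\bar\zeta_t+o_P(1).$$
The $\zeta_t$ are bounded martingale differences. Their conditional covariance is a continuous function of $\hat\theta_{t-1}$, so it converges to $\Omega$. The martingale central limit theorem completes the proof. ∎
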